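\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Stabilization of NLS by measurable damping]{Exponential stability for the defocusing nonlinear Schr\"odinger equation with bounded measurable localized damping}
\author{Claude}
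\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the equation $i\partial_ty+\Delta y-|y|^py+ia(x)y=0$, with any $p>0$ and in any dimension, on a bounded $C^2$ domain, the whole space, the exterior of a star-shaped obstacle, or the torus. The coefficient $a\ge0$ is only bounded and measurable, and it is bounded away from zero on a region satisfying the classical multiplier condition. For each datum in $H^1_0\cap L^{p+2}$ we construct a global weak solution whose full energy decays exponentially. The rate is independent of the datum and depends on $a$ only through its bounds. On a bounded domain or the torus, the prefactor is a fixed multiple of the initial energy. On the unbounded domains it also contains $\|y_0\|_{L^2}^{p+2}$, a term that can be removed when $a$ is uniformly continuous. This improves a theorem of Cavalcanti, Corr\^ea, \"Ozsar\i, Sep\'ulveda and V\'ejar-Asem, which gives $L^2$ decay at a data-dependent rate for Lipschitz coefficients with $|\nabla a|^2\lesssim a$. Our proof does not differentiate $a$. It shows that the damping can increase the energy only through negative time frequencies, where the equation is elliptic.
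\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the decay of solutions of the damped defocusing nonlinear Schr\"odinger equation
\begin{equation}\label{nls}
\begin{cases}
i\partial_ty+\Delta y-|y|^py+ia(x)y=0&\text{in }(0,\infty)\times\Omega,\\
y(0)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
with $y=0$ on the boundary $\Gamma$ of $\Omega$, if there is one. The coefficient $a\ge0$ describes absorption by the medium. The simplest localized absorber is a piece of homogeneous material occupying a region $\omega$, and it corresponds to the discontinuous coefficient $a=a_0\mathbf 1_\omega$. Multiplication by such a function does not preserve $H^1$. For large $p$, even the existence of solutions with finite energy is then outside the standard theory. We prove existence and exponential decay of the energy with no regularity assumption on $a$.

\subsection{Assumptions}
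The dimension $N\ge1$ and the power $p>0$ are arbitrary. We write $\nu$ for the unit normal pointing out of $\Omega$, and $B_R$ for the ball of radius $R$ about the origin. The pair $(\Omega,\omega)$ is of one of four types.
\begin{enumerate}
\item[(A)] $\Omega\subset\R^N$ is a bounded $C^2$ domain and $\omega=\Omega\cap\mathcal V$. Here $\mathcal V$ is an open neighborhood of the closure of
\[
\Gamma(x^0)=\{x\in\Gamma:(x-x^0)\cdot\nu(x)>0\}
\]
for some $x^0\in\R^N$.
\item[(B)] $\Omega=\R^N$ and $\omega=\R^N\setminus B_R$.
\item[(C)] $\Omega=\R^N\setminus\mathcal O$ and $\omega=\Omega\setminus B_R$. The obstacle $\mathcal O\subset B_R$ is compact with $C^2$ boundary, and $(x-x^0)\cdot\nu\le0$ on $\Gamma$ for some $x^0$.
\item[(D)] $\Omega=\T^N=\R^N/\mathbb Z^N$ and $\omega$ is an open neighborhood of the faces of the cube $[0,1]^N$.
\end{enumerate}
Types (A)--(C) are the geometries of \cite{CCOSV}. In (B) and (D) we read $H^1_0$ as $H^1$ and omit boundary integrals. The function $a$ is measurable, and
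\begin{equation}\label{hypa}
0\le a\le a_1\ \text{ a.e. in }\Omega,\qquad a\ge a_0>0\ \text{ a.e. in }\omega .
\end{equation}
A constant is called \emph{structural} if it depends only on $N,p,\Omega,\omega,a_0$ and $a_1$.

\subsection{Previous work}
Our starting point is the main theorem of Cavalcanti, Corr\^ea, \"Ozsar\i, Sep\'ulveda and V\'ejar-Asem \cite{CCOSV}. In the geometries (A)--(C), they assume \eqref{hypa} together with
\begin{equation}\label{old}
a\in W^{1,\infty}(\Omega),\qquad|\nabla a|^2\lesssim a .
\end{equation}
Their theorem states that each $y_0\in H^1_0\cap L^{p+2}$ gives rise to a weak solution with
\begin{equation}\label{olddecay}
\|y(t)\|_{L^2}^2\le Ce^{-\gamma t}\|y_0\|_{L^2}^2,\qquad t\ge T_0,
\end{equation}
where $T_0$ is sufficiently large and $C,\gamma$ depend on $\|y_0\|_{H^1_0}$. Decay in $L^2$ had been obtained earlier for particular powers in dimensions one and two, for instance by Cavalcanti et al.\ \cite{CDFN} and Natali \cite{Na}. For the linear equation on two-dimensional tori, rough damping was treated by Burq and Zworski \cite{BZ}.

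At the level of the energy, Dehman, G\'erard and Lebeau \cite{DGL} and Laurent \cite{La} proved stabilization on bounded sets of data, on compact surfaces and on some three-dimensional manifolds, with a nonlocal feedback. For the feedback $ia(x)y$, Ning \cite{Ni} obtained energy decay with data-independent constants on exterior domains, also for certain Riemannian metrics. That work takes $N\ge3$ and an energy-subcritical power, and assumes that $H^2$ solutions exist. It requires $a\in C^2$, with bounded gradient and with $|\Delta a|\le C_\eps a+\eps$ for every $\eps>0$. Compact manifolds are considered by Yang, Ning and Chen \cite{YNC}. Le Balc'h and Martin \cite{LM} proved uniform energy decay for the cubic equation in geometry (D), with $N\le3$ and $a\in C^\infty$, and they indicate extensions to other subcritical powers. Lafontaine and Shakarov \cite{LS} combine the energy with a virial functional to obtain energy bounds and scattering under a nonlinear damping with a $C^2$ coefficient. We do not know of an earlier energy decay theorem for \eqref{nls} that allows a discontinuous $a$.

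\subsection{Motivation}
Regularity of $a$ enters the energy estimates of \cite{CCOSV,Ni,LM} through the identity
\begin{equation}\label{formal}
\frac d{dt}\int_\Omega\Big(|\nabla y|^2+\frac2{p+2}|y|^{p+2}\Big)
=-2\int_\Omega a\big(|\nabla y|^2+|y|^{p+2}\big)-\int_\Omega\nabla a\cdot\nabla|y|^2 .
\end{equation}
The last term has no sign, and under \eqref{hypa} it is not bounded by the energy. Our aim is to remove \eqref{old} altogether, while obtaining decay of the full energy at a rate independent of the data.

The right-hand side of \eqref{formal} also equals $-2\int_\Omega a\Re(i\partial_ty\,\bar y)$. After integration in time, Plancherel's theorem turns this into
\[
-2\int_\Omega a(x)\int_\R\tau\,|\hat y(\tau,x)|^2\,d\tau\,dx .
\]
Positive time frequencies therefore lose energy at every point $x$, however rough $a$ is. Bounded negative frequencies are controlled by the dissipation of mass. At large negative frequencies the operator $i\partial_t+\Delta$ is elliptic, so this part of the solution is generated by the source terms. Its size is at most comparable to the potential energy. That bound is not enough, because $a_1$ is not small. We gain the missing small factor by showing that, on average in time, little potential energy is carried by very large values of $|y|$.

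\subsection{Main result}
Let $\X=H^1_0(\Omega)\cap L^{p+2}(\Omega)$ and
\[
\E(y)=\|y\|_{L^2}^2+\|\nabla y\|_{L^2}^2+\|y\|_{L^{p+2}}^{p+2}.
\]
We use the same notion of solution as \cite{CCOSV}.

\begin{definition}\label{def}
A \emph{global weak solution} of \eqref{nls} is a function $y$ that belongs to $L^\infty(0,T;\X)\cap C([0,T];L^2(\Omega))$ for every $T>0$, has $y(0)=y_0$, and satisfies the equation in the sense of $\X'$-valued distributions on $(0,\infty)$.
\end{definition}

\begin{theorem}[Existence and stabilization for measurable damping]\label{main}
Let $N\ge1$ and $p>0$, let $(\Omega,\omega)$ be of one of the types {\rm(A)--(D)}, and let $a$ satisfy \eqref{hypa}. There are structural constants $C\ge1$ and $\gamma>0$ such that, for every $y_0\in\X$, problem \eqref{nls} has a global weak solution with the following properties.
\begin{enumerate}
\item[(i)] In cases {\rm(A)} and {\rm(D)},
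\begin{equation}\label{decay1}
\E(y(t))\le Ce^{-\gamma t}\E(y_0),\qquad t\ge0 .
\end{equation}
\item[(ii)] In cases {\rm(B)} and {\rm(C)},
\begin{equation}\label{decay2}
\E(y(t))\le Ce^{-\gamma t}\big(\E(y_0)+\|y_0\|_{L^2}^{p+2}\big),\qquad t\ge0 .
\end{equation}
\item[(iii)] In cases {\rm(B)} and {\rm(C)}, if $a$ is uniformly continuous, then \eqref{decay1} also holds, with constants that may depend on $a$ itself but not on $y_0$.
\end{enumerate}
\end{theorem}

Estimate \eqref{decay2} holds in all four cases. It gives at once the conclusion \eqref{olddecay}, without hypothesis \eqref{old}, with prefactor one and with a structural rate.

\begin{corollary}\label{cor}
For $y_0\ne0$, the solution of Theorem \ref{main} satisfies
\[
\|y(t)\|_{L^2}^2\le e^{-\gamma t/2}\|y_0\|_{L^2}^2
\qquad\text{for}\quad
t\ge T_0:=\frac2\gamma\log\frac{C\big(\E(y_0)+\|y_0\|_{L^2}^{p+2}\big)}{\|y_0\|_{L^2}^2}.
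\]
\end{corollary}

\begin{remark}
As in \cite{CCOSV}, the estimates concern the solution that is constructed, and uniqueness is not asserted for general $N$ and $p$. Where weak solutions are unique, they apply to every weak solution. This is so for $N=1$, by the embedding $H^1\subset L^\infty$ and Gronwall's inequality in $L^2$.
\end{remark}

\subsection{Orientation}
The proof uses no result of \cite{CCOSV}, no unique continuation and no Strichartz estimate. It has six steps.
\begin{itemize}
\item[Step 1:] We truncate the nonlinearity to a Lipschitz one, in such a way that the pressure still controls the potential energy up to a small error.
\item[Step 2:] The classical multiplier bounds the time integral of the energy by the energy in $\omega$ (Lemma \ref{mult}). This step is standard; compare \cite{Ma,Ni}.
\item[Step 3:] We bound the potential energy carried by large values of $|y|$ (Lemma \ref{large}). The auxiliary inequality used here is modeled on Serre's estimate for gas flows \cite{Se1,Se2}.
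\item[Step 4:] We show that any measurable $b$ with $0\le b\le a$ is almost dissipative for the energy (Lemma \ref{rough}). This is the central step. The use of the sign of the time frequency goes back, for parabolic equations, to Kaplan \cite{Ka}.
\item[Step 5:] We write $a$ as a smooth function plus such a $b$, deduce decay uniformly in the truncation, and pass to the limit.
\item[Step 6:] We complete the proof for unbounded domains and for the torus.
\end{itemize}

\section{Approximate solutions, multipliers, time frequencies, stabilization}\label{sec2}

In this section we prove Theorem \ref{main} in case (A). The lemmas are stated and proved for all four geometries. Unless something else is said, $C$ denotes a structural constant.

The geometry enters through a smooth real vector field $q$ with compact support and a smooth function $\theta$ with values in $[0,1]$ and bounded derivatives. Both are defined on $\R^N$ (on $\T^N$ in case (D)), and they satisfy
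\begin{equation}\label{G}
q\cdot\nu\le0\ \text{ on }\Gamma,\qquad
Dq=I\ \text{ in }\Omega\cap\{\theta<1\},\qquad
\Omega\cap\supp\theta\subset\omega .
\end{equation}
In case (A), choose $\zeta,\theta\in C_c^\infty(\mathcal V;[0,1])$ with $\zeta=1$ on $\overline{\Gamma(x^0)}$ and $\theta=1$ on $\supp\zeta$, and take $q=(1-\zeta)(x-x^0)$ near $\overline\Omega$. The other cases are given in Section \ref{sec3}. From \eqref{G} and \eqref{hypa} we have, a.e.\ in $\Omega$,
\begin{equation}\label{G2}
|Dq-I|+|\Delta\dv q|\le C\theta,\qquad a_0\theta\le a,\qquad|\Delta\theta|\le Ca .
\end{equation}

\subsection{Approximate solutions}
Put $\sigma=\min\{p/2,1/N\}$. For an integer $n\ge1$ and $s\ge0$, define
\begin{gather*}
V(s)=\min\{s^{p/2},\,ns^\sigma,\,n^3\},\qquad U(s)=sV(s),\\
G(s)=\int_0^sV(s')\,ds',\qquad P(s)=2\big(U(s)-G(s)\big),
\end{gather*}
and let $f(z)=V(|z|^2)z$ for $z\in\mathbb C$. We omit the index $n$ until we pass to the limit. No constant depends on $n$.

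The function $V$ is nondecreasing, and $V(s)=s^{p/2}$ whenever $s^{p/2}\le n$. Also $V(\lambda s)\ge\lambda^{p/2}V(s)$ for $0\le\lambda\le1$. It follows that $sV'\le\frac p2V$ a.e., so $f$ is globally Lipschitz, and that
\begin{equation}\label{UG}
\tfrac2{p+2}U\le G\le U,\qquad0\le P\le2U .
\end{equation}
If $V(s)<n^3$, then $V(\lambda s)\le\lambda^\sigma V(s)$ for $0\le\lambda\le1$, so $G(s)\le U(s)/(1+\sigma)$. If $V(s)=n^3$, then $s^\sigma\ge n^2\ge1$, so $V(s)\le s^{2\sigma}/n\le s^{2/N}/n$. In both cases
\begin{equation}\label{UP}
U(s)\le CP(s)+n^{-1}s^{1+2/N}.
\end{equation}
The last term will be estimated by the Gagliardo--Nirenberg inequality
\begin{equation}\label{GN}
\int_\Omega|y|^{2+4/N}\le C\|y\|_{L^2}^{4/N}\|y\|_{H^1}^2,\qquad y\in H^1_0(\Omega).
\end{equation}

The map $y\mapsto f(y)-iay$ is globally Lipschitz on the Hilbert space $L^2(\Omega)$. By semigroup theory \cite[Section 4.3]{CH}, for each initial value in $H^2\cap H^1_0$ the equation
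\begin{equation}\label{app}
i\partial_ty+\Delta y=f(y)-iay
\end{equation}
has a unique solution $y\in C([0,\infty);H^2\cap H^1_0)\cap C^1([0,\infty);L^2)$. Until Section \ref{limit}, $y$ is a nonzero solution of this kind. We introduce the densities
\begin{gather*}
\rho=|y|^2,\qquad j=2\Im(\bar y\nabla y),\qquad\Sigma_{kl}=4\Re(\partial_ky\,\partial_l\bar y),\\
e=|\nabla y|^2+U(\rho),\qquad\mu=\Re(i\partial_ty\,\bar y),
\end{gather*}
and the quantities
\begin{gather*}
M(t)=\int_\Omega\rho,\qquad H(t)=\int_\Omega\big(|\nabla y|^2+G(\rho)\big),\qquad E(t)=\int_\Omega(\rho+e),\\
M_0=M(0),\qquad S_T=\sup_{[0,T]}E+\int_0^TE\,dt<\infty .
\end{gather*}
By \eqref{UG}, $M+H\le E\le C(M+H)$.

\begin{lemma}\label{ident}
Let $b$ be a bounded real Lipschitz function, and let $\xi$ be a smooth real vector field with compact support in $\R^N$ (or on $\T^N$). Then
\begin{gather}
\partial_t\rho+\dv j=-2a\rho,\qquad M(t)+2\int_0^t\!\!\int_\Omega a\rho=M_0,\label{mass}\\
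H'=-2\int_\Omega a\mu,\label{energy}\\
\int_\Omega b\mu=\int_\Omega be+\frac12\int_\Omega\nabla b\cdot\nabla\rho,\label{lagr}\\
\frac d{dt}\int_\Omega\xi\cdot j=\int_\Omega\big(\Sigma:D\xi+P(\rho)\dv\xi-\rho\,\Delta\dv\xi-2a\,\xi\cdot j\big)-2\int_\Gamma\xi\cdot\nu\,|\partial_\nu y|^2.\label{mom}
\end{gather}
\end{lemma}

\begin{proof}
Multiply \eqref{app} by $\bar y$. The imaginary part gives \eqref{mass}. The real part gives $\mu=-\Re(\bar y\Delta y)+U(\rho)$, and hence \eqref{lagr}. Next,
\[
H'=2\Re\int_\Omega(-\Delta y+f(y))\,\partial_t\bar y=2\Re\int_\Omega(i\partial_ty+iay)\,\partial_t\bar y=-2\int_\Omega a\mu .
\]
For \eqref{mom}, let $Ay=2\xi\cdot\nabla y+(\dv\xi)y$, so that $\xi\cdot j=\Im(\bar yAy)$. The real bilinear form $\Im\int\bar uAv$ is symmetric on $H^1_0$. Taking difference quotients, we get
\[
\frac d{dt}\int_\Omega\xi\cdot j=2\Im\int_\Omega\partial_t\bar y\,Ay
=-2\Re\int_\Omega\Delta\bar y\,Ay+2\Re\int_\Omega\overline{f(y)}\,Ay-2\int_\Omega a\,\xi\cdot j .
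\]
By Rellich's identity in $H^2\cap H^1_0$, the first term on the right equals
\[
\int_\Omega(\Sigma:D\xi-\rho\,\Delta\dv\xi)-2\int_\Gamma\xi\cdot\nu\,|\partial_\nu y|^2 .
\]
The second equals $2\int(\xi\cdot\nabla G(\rho)+U(\rho)\dv\xi)=\int P(\rho)\dv\xi$.
\end{proof}

\begin{lemma}[Multiplier estimate]\label{mult}
If $n\ge M_0^{2/N}$, then for all $T>0$
\[
\int_0^TE\,dt\le C\Big(E(0)+E(T)+\int_0^T\!\!\int_\Omega\theta e\Big).
\]
\end{lemma}

\begin{proof}
Take $\xi=q$ in \eqref{mom}. Using \eqref{G2}, \eqref{UG} and $|2a\,q\cdot j|\le|\nabla y|^2+Ca\rho$, we find
\begin{equation}\label{m1}
\frac d{dt}\int_\Omega q\cdot j\ge\int_\Omega\big(3|\nabla y|^2+P(\rho)\big)-C\int_\Omega(\theta e+a\rho).
\end{equation}
The identity $\int\rho\dv q=-\int q\cdot\nabla\rho$ and \eqref{G2} give $NM\le C\int a\rho+CM^{1/2}\|\nabla y\|_{L^2}$. Hence $M\le C\int(|\nabla y|^2+a\rho)$. Together with \eqref{UP}, \eqref{GN} and $M^{2/N}\le n$, this yields
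\[
E\le C\int_\Omega\big(|\nabla y|^2+P(\rho)+a\rho\big).
\]
Now integrate \eqref{m1}, and use $|\int q\cdot j|\le CE$ and $\int_0^T\!\int a\rho\le M_0/2$.
\end{proof}

\subsection{Large values of the solution}
The next lemma is an auxiliary statement about smooth fields on the torus, for which we reuse the letters $\rho,j,\Sigma,P,M$. The quantity $\rho^{1/N}P$ and the use of a Monge--Amp\`ere potential as a test function come from Serre \cite{Se1,Se2}. His results require a nonnegative stress tensor, and ours contains the term $-D^2\rho$. We treat that term by differentiating the Monge--Amp\`ere equation twice and integrating by parts, in the manner of Kolesnikov \cite{Ko}. For $N=1$ the computation is a version of the interaction Morawetz estimate of \cite{CGT,PV}.

We need the following existence theorem \cite{Li,CE}. \emph{If $r\in C^\infty(\T^N)$ is positive and $\int r=1$, there is a unique $\phi\in C^\infty(\T^N)$ of mean zero such that $I+D^2\phi>0$ and $\det(I+D^2\phi)=r$.}

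\begin{lemma}\label{hydro}
Let $\rho>0$, $P\ge0$ and $h$ be smooth functions on $[t_1,t_2]\times\T^N$, let $j,F$ be smooth vector fields, and let $\Sigma$ be a smooth field of symmetric matrices. Suppose that
\begin{gather}
\partial_t\rho+\dv j=h,\qquad\partial_tj+\dv(\Sigma-D^2\rho+PI)=F,\label{sys}\\
|h|\le2a_1\rho,\qquad\rho\,\Sigma\ge j\otimes j+\nabla\rho\otimes\nabla\rho .\label{cone}
\end{gather}
Then, with $M(t)=\int_{\T^N}\rho$ and $C=C(N,a_1)$,
\[
\int_{t_1}^{t_2}\!\!\int_{\T^N}\Big(\frac\rho M\Big)^{1/N}P
\le C\sup_t\int_{\T^N}|j|+C\int_{t_1}^{t_2}\!\!\int_{\T^N}\big(\rho+\tr\Sigma+P+|F|\big).
\]
\end{lemma}

\begin{proof}
Integrals are over $\T^N$, and repeated indices are summed. Put $r=\rho/M$ and $u=j/\rho$. For each $t$, let $\phi(t)$ be the mean-zero solution of
\[
\det g=r,\qquad g=I+D^2\phi>0 .
\]
The matrix $rg^{-1}$ is the cofactor matrix of a Hessian, so it is divergence free. The linearized operator is therefore $\psi\mapsto\dv(rg^{-1}\nabla\psi)$, an isomorphism between H\"older spaces of mean-zero functions. By the implicit function theorem, $\phi$ is smooth in $(t,x)$, and
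\begin{equation}\label{lin}
\partial_tr=\dv(rg^{-1}\nabla\partial_t\phi).
\end{equation}
Since $\phi$ is periodic and $\partial_k^2\phi>-1$ for each $k$, we have $|\partial_k\phi|\le1$. We also note that
\begin{equation}\label{trace}
\int r\tr g^{-1}=\int rg^{-1}:(g-D^2\phi)=N .
\end{equation}

By \eqref{sys},
\[
\frac d{dt}\int j\cdot\nabla\phi=\int j\cdot\nabla\partial_t\phi+\int(\Sigma-D^2\rho+PI):(g-I)+\int F\cdot\nabla\phi .
\]
By \eqref{cone}, $\Sigma-D^2\rho\ge\rho\,u\otimes u-\rho D^2\log\rho$. Moreover $\int\Delta\rho=0$ and $\tr g\ge Nr^{1/N}$. Hence
\begin{equation}\label{h1}
\frac d{dt}\int j\cdot\nabla\phi\ge N\int r^{1/N}P+Q+K-C\int(\tr\Sigma+P+|F|),
\end{equation}
where
\[
Q=-\int\rho\,g:D^2\log\rho,\qquad K=\int\rho\,(u\cdot\nabla\partial_t\phi+gu\cdot u).
\]

\emph{The term $Q$.} Write $g^{-1}=(g^{\alpha\beta})$. Differentiate $\log\rho=\log M+\log\det g$ twice and use $\partial_k\partial_lg_{\alpha\beta}=\partial_\alpha\partial_\beta g_{kl}$. This gives
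\[
\partial_k\partial_l\log\rho=g^{\alpha\beta}\partial_\alpha\partial_\beta g_{kl}-B_{kl},\qquad
B_{kl}=\tr\big(g^{-1}(\partial_kg)g^{-1}(\partial_lg)\big).
\]
Here $B$ is the Gram matrix of the symmetric matrices $g^{-1/2}(\partial_kg)g^{-1/2}$, so $B\ge0$. Since $\partial_\alpha(\rho g^{\alpha\beta})=0$, integration by parts gives
\[
Q=\int\rho\,g^{\alpha\beta}\,\partial_\alpha g_{kl}\,\partial_\beta g_{kl}+\int\rho\,g:B\ge0 .
\]

\emph{The term $K$.} Let $z=u+g^{-1}\nabla\partial_t\phi$ and $\lambda=h/\rho-M'/M$. Then $|\lambda|\le4a_1$ and $\int\lambda r=0$. By \eqref{sys} and \eqref{lin}, $\dv(rz)=\lambda r$. Therefore
\[
\frac KM=\int r\,gu\cdot z=W-\int rz\cdot\nabla\partial_t\phi=W+\int\lambda r\,\partial_t\phi,
\qquad W:=\int r\,gz\cdot z .
\]
The map $X(x)=x+\nabla\phi(x)$ is a diffeomorphism of $\T^N$ with differential $g$, and it sends $r\,dx$ to Lebesgue measure. The $L^1$ Poincar\'e inequality, applied to $(\partial_t\phi)\circ X^{-1}$, gives
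\[
\Big|\int\lambda r\,\partial_t\phi\Big|\le C\int r\,|g^{-1}\nabla\partial_t\phi|\le C\int r|u|+C\int r|z| .
\]
Since $|z|^2\le(\tr g^{-1})\,gz\cdot z$, identity \eqref{trace} shows that $\int r|z|\le(NW)^{1/2}$. Thus
\[
K\ge M\big(W-CW^{1/2}\big)-C\int|j|\ge-C\int(\rho+\tr\Sigma),
\]
where we used $|j|^2\le\rho\tr\Sigma$. Insert the bounds on $Q$ and $K$ in \eqref{h1} and integrate in time.
\end{proof}

We return to the solution $y$ of \eqref{app}.

\begin{lemma}\label{large}
For all $T>0$ and $L>0$,
\[
\int_0^T\!\!\int_{\{\rho>LM_0\}}U(\rho)\le C\big(L^{-1/N}+n^{-1}M_0^{2/N}\big)S_T .
\]
\end{lemma}

\begin{proof}
By \eqref{UP} and \eqref{GN}, it is enough to prove
\begin{equation}\label{gain}
\int_0^T\!\!\int_\Omega\rho^{1/N}P(\rho)\le CM_0^{1/N}S_T .
\end{equation}
Consider cases (A)--(C). Extend $y$ by zero to $\R^N$ and write $P$ for $P(\rho)$. Since $y(t)\in H^1_0$, the first equation in \eqref{mass} holds across $\Gamma$. Together with \eqref{mom}, it says that \eqref{sys} holds in distributions on $(0,T)\times\R^N$, with
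\[
h=-2a\rho,\qquad F=-2aj\,dx\,dt-2|\partial_\nu y|^2\nu\,d\Gamma\,dt .
\]
As $\Gamma$ is compact, we may take in \eqref{mom} a fixed field $\xi$ with $\xi\cdot\nu\ge1$ on $\Gamma$. This gives $\int_0^T\!\int_\Gamma|\partial_\nu y|^2\le CS_T$. So the measure $F$ has total variation at most $CS_T$.

Let $\eta_\eps\ge0$ be a standard mollifier in $(t,x)$, supported in the open ball of radius $\eps$. For an integrable function or finite measure $\psi$, set
\[
\psi^\eps(t,x)=\sum_{k\in\mathbb Z^N}(\eta_\eps*\psi)(t,x+k).
\]
This is a smooth function on $[\eps,T-\eps]\times\T^N$. System \eqref{sys} is linear with constant coefficients, so it is satisfied by $(\rho^\eps+\eps,j^\eps,\Sigma^\eps,P^\eps,h^\eps,F^\eps)$. Clearly $|h^\eps|\le2a_1\rho^\eps$. For a constant vector $v\in\R^N$ we have $v\cdot(\nabla\rho+ij)=2\bar y\,v\cdot\nabla y$. The Cauchy--Schwarz inequality then gives
\[
(v\cdot\nabla\rho^\eps)^2+(v\cdot j^\eps)^2\le\rho^\eps\,\big(4|v\cdot\nabla y|^2\big)^\eps=\rho^\eps\,\Sigma^\eps v\cdot v .
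\]
Hence \eqref{cone} holds as well.

The mass of $\rho^\eps+\eps$ is at most $M_0+\eps$ at each time. The operation $\psi\mapsto\psi^\eps$ increases neither the space-time total variation nor the $L^\infty_tL^1_x$ norm. Lemma \ref{hydro} therefore yields
\[
\int_\eps^{T-\eps}\!\!\int_{\R^N}(\eta_\eps*\rho)^{1/N}(\eta_\eps*P)
\le\int_\eps^{T-\eps}\!\!\int_{\T^N}(\rho^\eps)^{1/N}P^\eps\le C(M_0+\eps)^{1/N}S_T .
\]
The first inequality holds because $\eta_\eps*\rho\le\rho^\eps$ pointwise. Fatou's lemma gives \eqref{gain} as $\eps\to0$. In case (D) the proof is the same, with no extension, no boundary term and no sum over $k$.
\end{proof}

\subsection{Negative time frequencies}
We shall use the theorem of M.~Riesz: for $1<r<\infty$, the Fourier projection onto a half-line is bounded on $L^r(\R)$, with a norm independent of the half-line. Let $\Pi$ be such a projection, acting in the variable $t$. We claim that
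\begin{equation}\label{riesz}
\int_\R\!\int_\Omega U(|\Pi v|^2)\le C\int_\R\!\int_\Omega U(|v|^2),\qquad v\in L^2(\R\times\Omega).
\end{equation}
Indeed, $U(|z|^2)=\min_{k=1,2,3}c_k|z|^{r_k}$, where $(c_k)=(1,n,n^3)$ and $(r_k)=(p+2,2+2\sigma,2)$. Split $v=v_1+v_2+v_3$, with disjoint supports, according to the first index at which the minimum is attained. Then
\[
U(|\Pi v|^2)\le3^{p+2}\sum_kU(|\Pi v_k|^2)\le3^{p+2}\sum_kc_k|\Pi v_k|^{r_k}.
\]
Riesz's theorem, applied to each term for fixed $x$, proves \eqref{riesz}.

We also need the elementary inequality
\begin{equation}\label{young}
|f(z)||w|\le\delta^{-1}U(|z|^2)+\delta\,U(|w|^2),\qquad z,w\in\mathbb C,\quad0<\delta\le1 .
\end{equation}
If $\delta|w|\le|z|$, the first term on the right suffices. Otherwise the second does, since $V$ is nondecreasing.

\begin{lemma}[Measurable damping is almost dissipative]\label{rough}
For each $\eps>0$ there is a constant $C_\eps$, depending only on $\eps$ and the structural data, with the following property. If $b$ is measurable, $0\le b\le a$, and $n\ge C_\eps M_0^{2/N}$, then for all $T>0$
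\begin{equation}\label{key}
-\int_0^T\!\!\int_\Omega b\mu\le\eps S_T+C_\eps\big(M_0+M_0^{1+p/2}\big).
\end{equation}
If $b$ is also uniformly continuous, then \eqref{key} holds without the term $M_0^{1+p/2}$, with $C_\eps$ depending in addition on $b$.
\end{lemma}

\begin{proof}
We use three parameters $\delta\in(0,1]$, $L\ge0$ and $\Lambda>0$. Let $J=[0,T]$. In this proof $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and the real inner product of $L^2(\R\times\Omega)$.

\emph{Reduction to large negative frequencies.} Define
\[
v(t)=\begin{cases}
\exp(t/\delta)\,y(0),&t<0,\\
y(t),&t\in J,\\
\exp((T-t)/\delta)\,y(T),&t>T .
\end{cases}
\]
Then $v\in H^1(\R;L^2)\cap L^2(\R;H^2\cap H^1_0)$. Outside $J$, $\partial_tv$ is a real multiple of $v$, so $\Re(i\partial_tv\,\bar v)=0$ there. Let $\hat v(\tau)=(2\pi)^{-1/2}\int\exp(i\tau t)v(t)\,dt$, so that $i\partial_t$ becomes multiplication by $\tau$. As $b$ does not depend on $t$, Plancherel's theorem gives
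\[
\int_0^T\!\!\int_\Omega b\mu=\int_\R\!\int_\Omega b(x)\,\tau\,|\hat v(\tau,x)|^2\,dx\,d\tau .
\]
Define $w$ by $\hat w=\mathbf 1_{\{\tau<-\Lambda\}}\hat v$, and put
\[
Z=\int_\R\!\int_\Omega|\tau|\,|\hat w|^2\ge\Lambda\|w\|^2 .
\]
By \eqref{mass}, $\int_\R\int_\Omega a|v|^2\le M_0/2+\delta a_1M_0$. We discard the frequencies $\tau\ge0$ and use $b\le a$ for $-\Lambda\le\tau<0$. The result is
\begin{equation}\label{r1}
-\int_0^T\!\!\int_\Omega b\mu\le C\Lambda M_0+\|b\|_{L^\infty}Z .
\end{equation}

\emph{The elliptic estimate.} By Plancherel's theorem again,
\begin{equation}\label{r2}
Z+\|\nabla w\|^2=-\langle i\partial_tv+\Delta v,w\rangle .
\end{equation}
Let $\mathcal A=\{(t,x)\in J\times\Omega:\rho>LM_0\}$. By \eqref{app},
\[
i\partial_tv+\Delta v=\mathbf 1_{\R\setminus J}\,\Delta v+\mathbf 1_{\mathcal A}f(y)+\mathcal R,
\]
where $\mathcal R=(1-\mathbf 1_{\mathcal A})f(y)-iay$ for $t\in J$, and $\mathcal R=\pm i\delta^{-1}v$ for $t\notin J$. We pair each of the three terms with $w$.

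For the first, integration by parts in $x$ gives
\[
|\langle\mathbf 1_{\R\setminus J}\Delta v,w\rangle|\le\|\nabla w\|^2+\|\mathbf 1_{\R\setminus J}\nabla v\|^2\le\|\nabla w\|^2+\delta S_T .
\]
For the second, note that $U(\lambda s)\le\lambda U(s)$ for $0\le\lambda\le1$, so $\int_\R\int_\Omega U(|v|^2)\le S_T$. By \eqref{young} and \eqref{riesz},
\[
|\langle\mathbf 1_{\mathcal A}f(y),w\rangle|\le\delta^{-1}\iint_{\mathcal A}U(\rho)+C\delta S_T .
\]
For the third, we have $|f(y)|^2=V(\rho)U(\rho)\le(LM_0)^{p/2}U(\rho)$ where $\rho\le LM_0$. The part of $\|\mathcal R\|^2$ coming from $t\notin J$ is at most $\delta^{-1}M_0$. Therefore
\[
|\langle\mathcal R,w\rangle|\le\frac Z2+\frac{\|\mathcal R\|^2}{2\Lambda}\le\frac Z2+C\,\frac{(LM_0)^{p/2}+\delta^{-1}}\Lambda\,S_T .
\]
Inserting these three bounds in \eqref{r2}, we obtain
\begin{equation}\label{r3}
Z\le C\Big(\delta+\frac{(LM_0)^{p/2}+\delta^{-1}}\Lambda\Big)S_T+\frac2\delta\iint_{\mathcal A}U(\rho).
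\end{equation}

\emph{Choice of the parameters.} Take
\[
L=\delta^{-2N},\qquad\Lambda=\delta^{-1}\big((LM_0)^{p/2}+\delta^{-1}\big),
\]
and suppose that $n\ge\delta^{-2}M_0^{2/N}$. Lemma \ref{large} gives $\iint_{\mathcal A}U(\rho)\le C\delta^2S_T$, so $Z\le C\delta S_T$. With $\delta$ small in terms of $\eps$, inequality \eqref{r1} becomes \eqref{key}.

\emph{Uniformly continuous coefficients.} Take instead $L=0$ and $\delta=\Lambda=1$. Then \eqref{r3} gives $Z\le CS_T$. So, for every measurable $\tilde b$ with $0\le\tilde b\le a$,
\begin{equation}\label{r4}
-\int_0^T\!\!\int_\Omega\tilde b\mu\le CM_0+C\|\tilde b\|_{L^\infty}S_T .
\end{equation}
If $b$ is uniformly continuous, let $c_k(x)=\inf_{x'\in\Omega}\big(\sqrt{b(x')}+k|x-x'|\big)$. This function is $k$-Lipschitz, $0\le c_k\le\sqrt b$, and $c_k\to\sqrt b$ uniformly as $k\to\infty$. Fix $k$ so large that the last term of \eqref{r4}, for $\tilde b=b-c_k^2$, is at most $\eps S_T/2$. By \eqref{lagr},
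\[
-\int_\Omega c_k^2\mu\le2k\int_\Omega c_k|y||\nabla y|\le\frac\eps2E+\frac{2k^2}\eps\int_\Omega a\rho .
\]
Integrate in time, use \eqref{mass}, and add \eqref{r4}.
\end{proof}

\subsection{Stabilization of the approximate solutions}\label{stab}

\begin{lemma}\label{apriori}
There is a structural constant $C_1\ge1$ such that, if $n\ge C_1M_0^{2/N}$, then
\begin{equation}\label{ap}
\sup_{t\ge s}E(t)+\int_s^\infty E\,dt\le C_1\big(E(s)+M(s)^{1+p/2}\big)\qquad\text{for all }s\ge0 .
\end{equation}
If $a$ is uniformly continuous, the same holds without the term $M(s)^{1+p/2}$, with $C_1$ depending also on $a$.
\end{lemma}

\begin{proof}
The equation is autonomous and $M$ is nonincreasing, so we may take $s=0$. Write $a=a_0\theta+b$. By \eqref{G2}, $0\le b\le a$. From \eqref{energy} and \eqref{lagr},
\[
H(t)+2a_0\int_0^t\!\!\int_\Omega\theta e=H(0)+a_0\int_0^t\!\!\int_\Omega\rho\,\Delta\theta-2\int_0^t\!\!\int_\Omega b\mu .
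\]
The term containing $\Delta\theta$ is at most $CM_0$, by \eqref{G2} and \eqref{mass}. We apply Lemma \ref{rough} to the last term and recall that $E\le C(M+H)$. For $t\le T$ this gives
\[
E(t)+\int_0^t\!\!\int_\Omega\theta e\le C\eps S_T+C_\eps\big(E(0)+M_0^{1+p/2}\big).
\]
By Lemma \ref{mult}, $\int_0^TE$ satisfies a bound of the same form. Hence
\[
S_T\le C\eps S_T+C_\eps\big(E(0)+M_0^{1+p/2}\big),
\]
with $C$ independent of $\eps$ and $T$. Fix $\eps=1/(2C)$, absorb the first term, and let $T\to\infty$. If $a$ is uniformly continuous, then so is $b$, and we use the second part of Lemma \ref{rough}.
\end{proof}

We next compare $M^{1+p/2}$ with the energy. Assume from now on that also $n\ge M_0^{p/2}$. Let $\mathcal K\subset\Omega$ have finite measure, and set $\kappa=(1+2|\mathcal K|)^{-1}$. The set $\mathcal K\cap\{\rho\le\kappa M\}$ carries at most half of the mass. On $\{\rho>\kappa M\}$ we have $V(\rho)\ge V(\kappa M)=(\kappa M)^{p/2}$. Consequently
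\begin{equation}\label{holder}
M^{1+p/2}\le2M^{p/2}\int_{\Omega\setminus\mathcal K}\rho+2\kappa^{-p/2}\int_\Omega U(\rho).
\end{equation}

In case (A) we take $\mathcal K=\Omega$ and get $M^{1+p/2}\le CE$. By \eqref{ap}, the function $\Phi=E$ then satisfies
\begin{equation}\label{datko}
\sup_{t\ge s}\Phi(t)+\int_s^\infty\Phi\,dt\le C_2\Phi(s),\qquad s\ge0,
\end{equation}
with a structural $C_2\ge1$. This implies exponential decay by a standard argument. The function $\Psi(s)=\int_s^\infty\Phi$ satisfies $\Psi\le-C_2\Psi'$, so $\Psi(s)\le C_2\exp(-s/C_2)\Phi(0)$. For $t\ge1$, averaging $\Phi(t)\le C_2\Phi(s)$ over $s\in[t-1,t]$ gives $\Phi(t)\le C_2\Psi(t-1)$. For $t\le1$ we have $\Phi(t)\le C_2\Phi(0)$. Therefore
\begin{equation}\label{expo}
\Phi(t)\le C_2^2\exp\big(-(t-1)/C_2\big)\,\Phi(0),\qquad t\ge0 .
\end{equation}

\subsection{The weak solution}\label{limit}
If $y_0=0$ we take $y=0$. Otherwise, let $y_n$ solve \eqref{app} with the truncation $f=f_n$ and with $y_n(0)=\exp(\Delta/n)y_0\in H^2\cap H^1_0$. The heat semigroup (with the Dirichlet condition if $\Gamma\neq\emptyset$) increases neither the $L^2$ norm, nor the $L^{p+2}$ norm, nor the $L^2$ norm of the gradient. So, with the obvious notation,
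\[
M_n(0)\le\|y_0\|_{L^2}^2,\qquad E_n(0)\le\E(y_0),\qquad y_n(0)\to y_0\ \text{ in }L^2 .
\]
The conditions imposed on $n$ above thus hold for all large $n$, and \eqref{expo} gives
\begin{equation}\label{unif}
E_n(t)\le Ce^{-\gamma t}\E(y_0),\qquad t\ge0,
\end{equation}
with structural $C$ and $\gamma$.

The passage to the limit uses only that $E_n(t)$ is bounded uniformly in $n$ and $t$, and it works in all four geometries. From $V_n(s)\le s^{p/2}$ we get $|f_n(z)|^{(p+2)/(p+1)}\le U_n(|z|^2)$. Hence $f_n(y_n)$ is bounded in $L^\infty(0,\infty;L^{(p+2)'})$, and the functions $y_n$ are uniformly Lipschitz in time with values in $\X'$. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence satisfies
\[
y_n(t)\rightharpoonup y(t)\quad\text{in }H^1_0(\Omega)\text{ for every }t\ge0 .
\]
In particular $y(0)=y_0$. By Rellich's theorem, $y_n(t)\to y(t)$ in $L^2$ on bounded subsets of $\Omega$. For each fixed $t$, weak lower semicontinuity and Fatou's lemma, along a further subsequence, give
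\begin{equation}\label{lsc}
\E(y(t))\le\limsup_{n\to\infty}E_n(t).
\end{equation}

By dominated convergence, $y_n\to y$ in $L^2$ on bounded subsets of $(0,\infty)\times\Omega$, and we may assume that the convergence holds a.e. Since $f_n(z)=|z|^pz$ for $|z|^p\le n$, it follows that $f_n(y_n)\to|y|^py$ a.e. Being bounded, this sequence also converges weakly in $L^{(p+2)'}((0,T)\times\Omega)$ for every $T$. The remaining terms of \eqref{app} are linear, so $y$ satisfies \eqref{nls} in the sense of $\X'$-valued distributions.

Finally, $y$ is bounded in $\X$ and Lipschitz in $\X'$. The inequality
\[
\|y(t)-y(s)\|_{L^2}^2\le\|y(t)-y(s)\|_{\X}\,\|y(t)-y(s)\|_{\X'}
\]
shows that $y$ is continuous in $L^2$. So $y$ is a global weak solution, and \eqref{decay1} follows from \eqref{unif} and \eqref{lsc}. This proves Theorem \ref{main} in case (A).\qed

\section{Unbounded domains and the torus}\label{sec3}

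In the remaining cases we have to construct $q$ and $\theta$, and to derive \eqref{datko} for a suitable $\Phi$.

\subsection{The whole space and exterior domains}
Choose $\theta$ equal to $0$ on $B_{R+1}$ and to $1$ outside $B_{R+2}$. Let $q=\chi(x)(x-x^0)$, where $\chi\in C_c^\infty(\R^N)$ equals $1$ on $B_{R+2}$, and where $x^0=0$ in case (B). Then \eqref{G} holds, so Lemma \ref{apriori} applies.

Use \eqref{holder} with the bounded set $\mathcal K=\Omega\setminus\omega$, and integrate in time. By \eqref{hypa} and \eqref{mass},
\[
\int_s^\infty M^{1+p/2}\,dt\le\frac2{a_0}M(s)^{p/2}\int_s^\infty\!\!\int_\Omega a\rho+C\int_s^\infty E\,dt
\le\frac1{a_0}M(s)^{1+p/2}+C\int_s^\infty E\,dt .
\]
Combine this with \eqref{ap} and the monotonicity of $M$. We find that
\[
\Phi=E+M^{1+p/2}
\]
satisfies \eqref{datko}, and hence \eqref{expo}, with a structural constant. For the approximate solutions of Section \ref{limit} and all large $n$, this gives
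\[
E_n(t)\le Ce^{-\gamma t}\big(\E(y_0)+\|y_0\|_{L^2}^{p+2}\big),\qquad t\ge0 .
\]
The limit $y$ is a global weak solution, and \eqref{lsc} yields \eqref{decay2}.

If $a$ is uniformly continuous, the second part of Lemma \ref{apriori} is \eqref{datko} for $\Phi=E$, with a constant that depends on $a$. The same solution $y$ then satisfies \eqref{decay1}. This proves parts (ii) and (iii) of Theorem \ref{main}.

\subsection{The torus}
Choose $\theta$ supported in $\omega$ and equal to $1$ near the faces of the unit cube. The set $\{\theta<1\}$ is relatively compact in $(0,1)^N$. Take $\chi\in C_c^\infty((0,1)^N)$ equal to $1$ on this set, and let $q$ be the periodic extension of $\chi(x)x$. Then \eqref{G} holds. Since $\T^N$ has finite measure, Sections \ref{stab} and \ref{limit} apply with $\mathcal K=\T^N$ and give \eqref{decay1}. All cases of Theorem \ref{main} are now proved.\qed

\section{Final conclusions}

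The table compares Theorem \ref{main} with the closest results for the feedback $ia(x)y$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{2.2cm}|p{2.3cm}|p{2.4cm}|p{3.1cm}|p{3.2cm}|}
\hline
Work&Setting&Range&Coefficient $a$&Decay\\
\hline
Cavalcanti et al.\ \cite{CCOSV}&(A), (B), (C)&all $N$ and $p$&Lipschitz, $|\nabla a|^2\lesssim a$&mass; rate depends on the data\\
\hline
Ning \cite{Ni}&exterior domains with a metric&$N\ge3$, subcritical $p$&$C^2$, $|\Delta a|\le C_\eps a+\eps$&energy; rate independent of the data\\
\hline
Le Balc'h, Martin \cite{LM}&(D)&$N\le3$, $p=2$&$C^\infty$&energy; rate independent of the data\\
\hline
Theorem \ref{main}&(A)--(D)&all $N$ and $p$&bounded and measurable&energy; structural rate\\
\hline
\end{tabular}
\end{center}

\medskip
The constants in \eqref{decay2}, and those in \eqref{decay1} for cases (A) and (D), are the same for all coefficients satisfying \eqref{hypa}. They do not deteriorate when a smooth absorber is made sharper or oscillates on finer and finer scales. In this respect the theorem gives additional information even for smooth $a$.

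Three questions are not settled here. The first is whether the term $\|y_0\|_{L^2}^{p+2}$ in \eqref{decay2} can be removed for every measurable $a$ satisfying \eqref{hypa}. The second is whether the waiting time $T_0$ in Corollary \ref{cor} can be taken independent of the data. The third is whether the multiplier condition can be replaced by the geometric control condition for all $N$ and $p$.

\end{document}
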